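# Bicriteria Guarantees for Projective Clustering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In projective clustering (or subspace clustering), we are given $n$ points in $\mathbb R^d$ and want to fit them by $m$ subspaces of dimension $k$. No finite approximation ratio is achievable efficiently unless P = NP, so algorithms for arbitrary inputs must return more subspaces or larger ones. The known algorithms are of two kinds. One kind uses dimension at least $mk$, enough to merge all the clusters. The other keeps the dimension at $k$ and pays a factor exponential in $k$.

We show that both costs can be avoided. For every fixed $h$, a polynomial time algorithm achieves ratio $1+\varepsilon$ with $O(mk^{h-1}\log n)$ subspaces of dimension $O(km^{1/h})$, suppressing factors polynomial in $1/\varepsilon$. The input is arbitrary, and one output serves every $\ell_q$ objective, with or without outliers. The algorithm builds on the idea of Bhaskara and Tai that an input point can stand in for a hidden direction. We also prove that, under the planted dense subhypergraph conjecture, the exponent $h-1$ cannot be lowered to $h-6\sqrt h$, even on noiseless inputs.

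## 1 Introduction

Data from several sources is often close to a union of low-dimensional subspaces. Fitting such a union generalizes both center-based clustering and PCA, and is a basic task in unsupervised learning (Vidal, 2011). Formally, given $x_1,\dots,x_n\in\mathbb R^d$, we seek $m$ subspaces of dimension $k$ that minimize a norm of the distances from the points to their nearest subspaces.

Efficient methods recover the subspaces when these are well separated and the points are well spread inside them (Soltanolkotabi and Candès, 2012; Elhamifar and Vidal, 2013; Heckel and Bölcskei, 2015). Without assumptions, even deciding whether planar points lie on $m$ lines is NP-hard (Megiddo and Tamir, 1982). Worst-case algorithms therefore relax the number or the dimension of the subspaces.

A single subspace of dimension $mk$ suffices, but it does no clustering. The alternatives find a cluster by guessing enough of its points to span it, and their cost is exponential in $k$ (Feldman et al., 2007; Feldman and Langberg, 2011). This leaves a natural question. *Can a polynomial time algorithm compete with the best $m$ subspaces of dimension $k$, using few subspaces of dimension far below $mk$?* To our knowledge this was open for growing $k$, even for points lying exactly on the subspaces. We answer it affirmatively and, under a standard conjecture, nearly determine the trade-off.

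Our starting point is the dictionary learning algorithm of Bhaskara and Tai (2019). They show that if many vectors are correlated with a hidden direction, then one of those vectors is correlated with many of the others. Their algorithm finds this vector, subtracts its contribution, and repeats. We use such a vector as a *filter*. Reweighting the data by correlation with one point of a cluster keeps about a $1/k$ fraction of that cluster. After a suitable change of metric, it keeps a much smaller fraction of the whole data set. A constant number of guesses then suffices to isolate part of a cluster, however large $k$ is.

### 1.1 Problem formulations and motivation

**Projective clustering.** For a family $\mathcal U$ of subspaces, let $\operatorname{dist}(x,\mathcal U)$ be the Euclidean distance from $x$ to the nearest member.

**Definition 1 (Tails and costs).** For $t\ge0$, let
$$N_{\mathcal U}(t)=|\{i:\operatorname{dist}(x_i,\mathcal U)>t\}|.$$
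For $q\in[1,\infty]$ and an integer $z\ge0$, let $\operatorname{cost}_q(\mathcal U,z)$ be the $\ell_q$ norm of the distances after the $z$ largest are discarded.

With $z=0$, the choices $q=1,2,\infty$ give the median, least squares and center objectives. We will compare tails, which handles all of these together. All our subspaces are linear. To compete with affine $k$-flats, replace $k$ by $k+1$.

**The heavy subspace problem.** Our algorithm finds one subspace at a time, using the following subroutine in the role that threshold correlation plays for Bhaskara and Tai.

**Definition 2 (Heavy subspace).** A subspace is *$(\alpha,r)$-heavy* for a point set $P$ if at least $\alpha|P|$ points of $P$ are within distance $r$ of it.

Given that an $(\alpha,r)$-heavy subspace of dimension $k$ exists, we want a subspace that is somewhat larger, somewhat less heavy, and has nearly the same radius. The relevant value of $\alpha$ is about $1/m$, so almost all points may be outliers for the subspace we seek.

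### 1.2 Our results

Our main result is the following trade-off.

**Theorem 3.** Let $x_1,\dots,x_n\in\mathbb Z^d$ have norm at most $B$, where $n,B\ge2$. Let $m,k,h$ be positive integers and let $\varepsilon\in(0,1)$. There is a randomized algorithm that runs in time $\operatorname{poly}(n,d,\log B)\,(2mk/\varepsilon)^{O(h)}$ and outputs a family $\mathcal W$ of subspaces such that

(a) $|\mathcal W|\le 1+\dfrac{8m}{\varepsilon}\left(\dfrac{64k}{\varepsilon^2}\right)^{h-1}\ln n$;

(b) every member of $\mathcal W$ has dimension $O\big(k\,(m/\varepsilon)^{1/h}/\varepsilon^3\big)$;

(c) with probability at least $9/10$, for every family $\mathcal U$ of $m$ subspaces of dimension at most $k$ and every $t\ge0$,
$$N_{\mathcal W}\big((1+\varepsilon)t\big)\le(1+\varepsilon)\,N_{\mathcal U}(t).$$

The sizes in (a) and (b) do not depend on $d$ or $B$. There is no additive error, so if the points lie on $m$ subspaces of dimension $k$, then $\mathcal W$ covers them exactly.

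**Corollary 4.** Fix $\delta\in(0,1)$. With probability at least $9/10$, we can find $\mathcal W$ satisfying
$$\operatorname{cost}_q\big(\mathcal W,\lceil(1+\varepsilon)z\rceil\big)\le(1+\varepsilon)^2\operatorname{cost}_q(\mathcal U,z)$$
for all $q$, $z$ and $\mathcal U$ as above, with any one of the following bounds:

1. $m(2k/\varepsilon)^{O(1/\delta)}\log n$ subspaces of dimension $O(km^\delta/\varepsilon^4)$, in polynomial time;
2. at most $m$ subspaces of dimension $m^\delta(2k/\varepsilon)^{O(1/\delta)}\log n$, in polynomial time;
3. $O((m/\varepsilon)^{1+\delta}\log n)$ subspaces of dimension $(2k/\varepsilon)^{O(1/\delta)}$, in quasi-polynomial time.

The table compares these bounds with earlier ones, for constant $\varepsilon$ and $\delta$ and for $k\ge2$.

| | Number of subspaces | Dimension | Ratio | Time |
|---|---|---|---|---|
| PCA ($q=2$) | $1$ | $mk$ | $1$ | polynomial |
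| Deshpande and Varadarajan (2007) | $1$ | $\operatorname{poly}(mk)$ | $1+\varepsilon$ | polynomial |
| Feldman et al. (2007) | $(mk\log\log n)^{O(k)}\log n$ | $k$ | $2^{O(k)}$ | exponential in $\operatorname{poly}(k)$ |
| Feldman and Langberg (2011) | $m^{\operatorname{poly}(k)}\log n$ | $k$ | $1+\varepsilon$ | exponential in $\operatorname{poly}(k)$ |
| Feldman and Langberg (2011) | $m\log n$ | $k$ | $1+\varepsilon$ | exponential in $\operatorname{poly}(mk)$ |
| **Corollary 4(1)** | $m\operatorname{poly}(k)\log n$ | $O(km^\delta)$ | $1+\varepsilon$ | polynomial |
| **Corollary 4(3)** | $O(m^{1+\delta}\log n)$ | $\operatorname{poly}(k)$ | $1+\varepsilon$ | quasi-polynomial |

Theorem 3 rests on an approximation algorithm for the heavy subspace problem.

**Theorem 5.** Let $P$ be a set of points of norm at most $B$. Let $r>0$, $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $h\ge1$, and put
$$\tau=\eta^2/k,\qquad \beta=\tfrac{\alpha}{2}(\tau/4)^{h-1}.$$
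There is a randomized algorithm that runs in time $\operatorname{poly}(|P|,d,h,\log(2+B/r))$ and returns a subspace $W$ of dimension at most $16k\alpha^{-1/h}/\eta^3$. If an $(\alpha,r)$-heavy subspace of dimension at most $k$ exists, then $W$ is $(\beta,r/(1-\eta))$-heavy with probability at least $(\alpha\tau/4)^{h-1}$.

Next we give evidence that the factor $k^{h-1}$ in Theorem 3 is inherent. Let $G^\ell(V,p)$ be the random $\ell$-uniform hypergraph on $V$ that contains each edge independently with probability $p$. We use the following form of the hypergraph "dense versus random" conjecture of Chlamtáč, Dinitz and Makarychev (2017). Dhawan, Mao and Wein (2025) give low-degree evidence for it.

**Conjecture 6 (Planted dense subhypergraph).** Fix an integer $\ell$ and reals $1<b<a<\ell$ and $0<\gamma<1/2$. Put $k=\lceil d^\gamma\rceil$. Let $G_0\sim G^\ell([d],d^{a-\ell})$. Independently, let $H\sim G^\ell(Z,k^{b-\ell})$ for a uniformly random $k$-set $Z\subset[d]$. No randomized polynomial time test distinguishes $G_0$ from $G_0\cup H$ with both error probabilities tending to $0$.

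**Theorem 7.** Assume Conjecture 6 and fix an integer $h\ge37$. No randomized polynomial time algorithm can take $0/1$ vectors lying on $m$ subspaces of dimension at most $k$ and, with probability $2/3$, cover them by $mk^{h-6\sqrt h}$ subspaces of dimension at most $k^2m^{1/h}$.

The optimum on these inputs is zero, so the lower bound applies to every finite approximation ratio.

**Aside: the factor $m^{1/h}$.** The hard instances satisfy $m^{1/h}\ge k^{\sqrt h-4}$ and $\log n=O(\log k)$. Taking $h$ large shows that, under the conjecture, no polynomial time algorithm achieves dimension $\operatorname{poly}(k)$ with $m\operatorname{poly}(k,\log n)$ subspaces. Thus Corollary 4(1) needs some dependence on $m$ in the dimension.

The running time in Corollary 4(3) is polynomial when $m\le(2k/\varepsilon)^{O(1)}$. We do not know whether it can be made polynomial for all $m$.

### 1.3 Related work

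Approximation schemes for fixed $m$ and $k$ appear in Deshpande et al. (2006), and Bentert et al. (2025) study exact algorithms. Our outer loop, which repeatedly removes well-fitted points, follows Feldman et al. (2007) and Feldman and Langberg (2011). The new ingredient is the subroutine that it calls.

The heavy subspace problem is a relaxation of robust subspace recovery. For data in general position, Hardt and Moitra (2013) recover the subspace when $\alpha>k/d$. Lerman and Zhang (2026) study Tyler's estimator at this threshold. Bhaskara et al. (2019) reach $\alpha\approx(k/d)^h$ for randomly perturbed data. Theorem 5 does not identify the hidden subspace, but it allows arbitrary outliers and noise of any size.

Our change of metric is a regularized form of radial isotropic position (Tyler, 1987; Barthe, 1998; Forster, 2002). We compute it by capping leverage scores, in the manner of Cohen et al. (2015). Dvir, Saraf and Wigderson (2014) combined radial isotropy with correlation-based clustering in their work on locally correctable codes.

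Guessing a few members of a hidden set and intersecting their neighborhoods is the log-density method of Bhaskara et al. (2010). A similar amplification by filtering appears in stabilizer bootstrapping (Chen et al., 2025). Finally, our lower bound encodes edges as sparse vectors, as Hardt and Moitra do.

## 2 Preliminaries and overview

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. We identify points with their indices, so repeated points are allowed. For weights $w$ and an index set $C$, let $w(C)=\sum_{i\in C}w_i$. Running times count real arithmetic operations, with exact eigendecomposition as a polynomial time primitive. Rational inputs can be scaled to integers.

### 2.2 Paper outline

Section 3 derives Theorem 3 from Theorem 5. Section 4 proves Theorem 5 and contains the main new argument. Section 5 proves the lower bound. Section 6 passes from tails to costs and proves Corollary 4.

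## 3 Algorithm and analysis

**Algorithm outline.** We maintain the set $P$ of points not yet served. In each iteration we find the smallest radius on a geometric grid at which the subroutine serves a $\beta$ fraction of $P$. We add the resulting subspace to $\mathcal W$ and remove the points it serves.

**Analysis.** Failure at the preceding radius certifies that no $k$-dimensional subspace serves many points of $P$ there. Hence any $m$ such subspaces miss almost all of $P$, and this lower bound on their tail pays for our choice.

Set $\eta=\varepsilon/4$ and $\alpha=\eta/m$, and take $\tau,\beta$ from Theorem 5. Define
$$r_j=\tfrac12(dB)^{-d}(1-\eta)^{-j}.$$
Let $J$ be the first index with $r_J\ge B$, so $J=O(d\log(dB)/\varepsilon)$. Let
$$R=\left\lceil(\alpha\tau/4)^{-(h-1)}\ln\big(10n(J+1)\big)\right\rceil .$$

> **Algorithm 1: ProjectiveApprox**
>
> Start with $P=[n]$ and $\mathcal W=\emptyset$. While $P\ne\emptyset$:
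>
> 1. For $j=0,1,\dots,J$, run the algorithm of Theorem 5 independently $R$ times on $P$ with radius $r_j$. Stop at the first $j$ for which some output $W$ is $(\beta,r_{j+1})$-heavy for $P$.
> 2. Let $Q$ be the set of points of $P$ within distance $r_{j+1}$ of $W$.
> 3. If $j=0$, replace $W$ by the span of $Q$.
> 4. Add $W$ to $\mathcal W$ and remove $Q$ from $P$.

Step 1 stops by $j=J$, since every point is within distance $B$ of every subspace. Step 3 deals with inputs whose optimum is zero. It does not increase the dimension, because $r_1<(dB)^{-d}$ and the following holds.

**Observation 8.** The input points at distance less than $(dB)^{-d}$ from a subspace $W$ span at most $\dim W$ dimensions.

*Proof.* Otherwise, $s=\dim W+1\le d$ of them form an integer matrix $X$ with independent columns. We have $\det(X^\top X)\ge1$ and $\sigma_1(X)\le\sqrt d\,B$, so $\sigma_s(X)\ge(\sqrt d\,B)^{-(d-1)}$.

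Projecting the columns onto $W$ gives a matrix of rank less than $s$. Hence $\sigma_s(X)<\sqrt d\,(dB)^{-d}\le(\sqrt d\,B)^{-(d-1)}$, a contradiction. ∎

*Proof of Theorem 3.* Each iteration removes at least a $\beta$ fraction of $P$, so there are at most $1+\beta^{-1}\ln n$ iterations. Since $\beta=\frac{\varepsilon}{8m}\big(\frac{\varepsilon^2}{64k}\big)^{h-1}$, this proves (a). Part (b) follows from Theorem 5 and Observation 8.

There are also at most $n$ iterations, and hence at most $n(J+1)$ batches of $R$ runs. This gives the running time. Each batch uses fresh randomness. By a union bound, with probability at least $9/10$, every batch for which an $(\alpha,r_j)$-heavy subspace of dimension at most $k$ exists succeeds. Assume that this event holds.

Fix $\mathcal U$ and $t\ge0$. Call an iteration *critical* if it stops at an index $j\ge1$ with $r_{j-1}\ge t$. In a noncritical iteration, either $j=0$ and the removed points lie on the new subspace, or they are within distance
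$$r_{j+1}=\frac{r_{j-1}}{(1-\eta)^2}\le\frac{t}{(1-\eta)^2}\le(1+\varepsilon)t$$
of it. If no iteration is critical, then $N_{\mathcal W}((1+\varepsilon)t)=0$ and we are done.

Otherwise, let $P$ be the remaining set at the start of the first critical iteration. Then
$$N_{\mathcal W}((1+\varepsilon)t)\le|P|.$$
In that iteration the batch at radius $r_{j-1}\ge t$ failed. So each member of $\mathcal U$ has fewer than $\alpha|P|$ points of $P$ within distance $t$, and
$$N_{\mathcal U}(t)\ge(1-m\alpha)|P|=(1-\eta)|P|.$$
Since $1/(1-\eta)\le1+\varepsilon$, part (c) follows. ∎

## 4 Approximability of the heavy subspace problem

We now prove Theorem 5. A filter is useful when no direction is correlated with much of the data. This may fail at the start, and filtering itself creates such directions, the chosen point being one of them. We therefore change the metric before every filter. The change must be a contraction, so that it does not amplify the noise.

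### 4.1 Bicriteria approximation

The first lemma gives a contraction that acts substantially on only a few dimensions. Under it, each point either becomes short or belongs to a set with no popular direction.

**Lemma 9 (Balancing).** Let $z_i\in\mathbb R^d$ for $i\in P$, let $p$ be a probability vector on $P$, and let $D\ge1$. In time $\operatorname{poly}(|P|,d,\log(2+\max_i\|z_i\|))$ we can compute a symmetric matrix $S\succeq I$ with the following properties. Define
$$F=\{i:z_i^\top S^{-1}z_i>1\},\qquad \phi_i=\frac{S^{-1/2}z_i}{\|S^{-1/2}z_i\|}\quad(i\in F).$$
Then

(i) $\operatorname{tr}(I-S^{-1})\le2D$;

(ii) $\sum_{i\in F}p_i\,\phi_i\phi_i^\top\preceq I/D$.

The second lemma adapts the clustering lemma of Bhaskara and Tai (2019) from a hidden direction to a hidden subspace. It says that an input point, which we call a *pivot*, makes a good filter.

**Lemma 10 (Filtering).** Let $w\in[0,1]^P$ be nonzero, and obtain $S,F,\phi$ from Lemma 9 with $p=w/w(P)$. Let $U$ have dimension at most $k$. Let $C\subseteq P$ satisfy $\operatorname{dist}(z_i,U)^2\le1-\eta$ for all $i\in C$, and suppose that $w(C\cap F)\ge w(C)/2>0$.

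Draw $j\in F$ with probability $w_j/w(F)$, and set
$$w_i'=\begin{cases}w_i\langle\phi_i,\phi_j\rangle^2,&i\in F,\\0,&i\notin F.\end{cases}\tag{1}$$
Then $w'(P)\le w(P)/D$ always. Moreover, with $\tau=\eta^2/k$,
$$\Pr\left[w'(C)\ge\frac\tau4\,w(C)\right]\ge\frac\tau4\cdot\frac{w(C)}{w(P)}.$$

The algorithm alternates these two steps.

> **Algorithm 2: HeavySubspace**
>
> Set $z_i=\sqrt{1-\eta}\;x_i/r$ and $w_i=1$ for $i\in P$. Set $D=8\alpha^{-1/h}/\tau$. For $t=0,\dots,h-1$:
>
> 1. Apply Lemma 9 with $p=w/w(P)$ to obtain $S,F,\phi$.
> 2. Let $W_t$ be the span of the eigenvectors of $I-S^{-1}$ with eigenvalue greater than $\eta$.
> 3. If $w(F)=0$, exit the loop. Otherwise draw a pivot as in Lemma 10 and replace $w$ by $w'$ from (1).
>
> Return the $W_t$ that has the most points of $P$ within distance $r/(1-\eta)$.

The weights stay in $[0,1]$. They never all vanish, because the pivot keeps its weight. We first deduce the theorem and then prove the two lemmas.

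*Proof of Theorem 5.* The running time follows from Lemma 9. The matrix $I-S^{-1}$ is positive semidefinite with trace at most $2D$. Therefore
$$\dim W_t\le2D/\eta=16k\alpha^{-1/h}/\eta^3.$$

The subspace $W_t$ is invariant under $S^{-1}$, and $S^{-1}\succeq(1-\eta)I$ on $W_t^\perp$. For $i\notin F$, this gives
$$(1-\eta)\operatorname{dist}(z_i,W_t)^2\le z_i^\top S^{-1}z_i\le1.$$
Undoing the scaling,
$$\operatorname{dist}(x_i,W_t)\le r/(1-\eta)\qquad\text{for every }i\notin F.\tag{2}$$

Let $U$ be an $(\alpha,r)$-heavy subspace of dimension at most $k$, and let $C$ be the set of points within distance $r$ of it. Then $|C|\ge\alpha|P|$, and $\operatorname{dist}(z_i,U)^2\le1-\eta$ for $i\in C$.

Call a round *final* if $w(C\setminus F)>w(C)/2$, and call a pivot *good* if $w'(C)\ge(\tau/4)w(C)$. Say that round $t$ is *reached* if all earlier rounds were nonfinal and had good pivots. By Lemma 10, a good pivot in a nonfinal round multiplies $w(C)/w(P)$ by at least $D\tau/4=2\alpha^{-1/h}$. So at the start of a reached round $t$,
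$$w(C)\ge(\tau/4)^t\alpha|P|,\qquad \frac{w(C)}{w(P)}\ge\alpha\,(2\alpha^{-1/h})^t\ge\alpha.\tag{3}$$

If round $h-1$ is reached, it must be final. Otherwise Lemma 10 would supply one more good pivot, and then $w(C)/w(P)\ge2^h>1$.

In each reached nonfinal round, the pivot is good with conditional probability at least $\alpha\tau/4$, by Lemma 10 and (3). Hence, with probability at least $(\alpha\tau/4)^{h-1}$, some round $t\le h-1$ is both reached and final. In that round, since the weights are at most $1$,
$$|C\setminus F|\ge w(C\setminus F)\ge\tfrac12(\tau/4)^{h-1}\alpha|P|=\beta|P|.$$
By (2), the subspace $W_t$ is $(\beta,r/(1-\eta))$-heavy, and so is the output. ∎

### 4.2 Proofs of the two lemmas

*Proof of Lemma 9.* Maintain coefficients $c_i$, all initially equal to $2D$, together with
$$S=I+\sum_ip_ic_i\,z_iz_i^\top,\qquad q_i=z_i^\top S^{-1}z_i.$$
While some index has $c_iq_i>2D$, halve that $c_i$ and recompute.

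Since $S\succeq I$, we always have $q_i\le\|z_i\|^2$. So $c_i$ is halved at most $1+\log_2\max(1,\|z_i\|^2)$ times, which bounds the running time.

At termination, $c_iq_i\le2D$ for every $i$. Therefore
$$\operatorname{tr}(I-S^{-1})=\operatorname{tr}\big(S^{-1}(S-I)\big)=\sum_ip_ic_iq_i\le2D,$$
which is (i).

Halving a coefficient decreases $S$ in the semidefinite order, so no $q_i$ ever decreases. Thus $c_iq_i>D$ immediately after $c_i$ is halved, and this stays true while other coefficients are halved. An index that was never halved ends with $q_i\le1$, so it is not in $F$. It follows that $1/q_i<c_i/D$ for every $i\in F$, and
$$\sum_{i\in F}p_i\phi_i\phi_i^\top
=S^{-1/2}\Big(\sum_{i\in F}\frac{p_i}{q_i}z_iz_i^\top\Big)S^{-1/2}
\preceq\frac1D\,S^{-1/2}(S-I)S^{-1/2}\preceq\frac ID .$$
This is (ii). ∎

*Proof of Lemma 10.* The bound on $w'(P)$ is Lemma 9(ii), evaluated at the unit vector $\phi_j$.

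For the second claim, let $\Pi$ be the orthogonal projection onto $S^{-1/2}U$. Its rank is at most $k$. For $i\in C\cap F$, write $z_i=u_i+e_i$ with $u_i\in U$ and $\|e_i\|^2\le1-\eta$. The map $S^{-1/2}$ is a contraction and $\|S^{-1/2}z_i\|>1$. Hence
$$\|(I-\Pi)\phi_i\|^2\le\frac{\|S^{-1/2}e_i\|^2}{\|S^{-1/2}z_i\|^2}\le1-\eta,
\qquad\text{so}\qquad\|\Pi\phi_i\|^2\ge\eta.$$

Let $\mu$ be the distribution on $C\cap F$ proportional to $w$, and let $A=\mathbb E_{i\sim\mu}\,\phi_i\phi_i^\top$. Then $\operatorname{tr}(\Pi A\Pi)\ge\eta$. By Cauchy–Schwarz on the eigenvalues of $\Pi A\Pi$,
$$\mathbb E_{j\sim\mu}\,\phi_j^\top A\phi_j=\|A\|_F^2\ge\|\Pi A\Pi\|_F^2\ge\frac{\eta^2}{k}=\tau.$$
Since $\phi_j^\top A\phi_j\in[0,1]$, it is at least $\tau/2$ with $\mu$-probability at least $\tau/2$. For any such $j$,
$$w'(C)=w(C\cap F)\,\phi_j^\top A\phi_j\ge\frac\tau4\,w(C).$$

Finally, the pivot lies in $C\cap F$ with probability at least $w(C)/(2w(P))$, and conditioned on this it has distribution $\mu$. Multiplying the two probabilities proves the lemma. ∎

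## 5 Inapproximability: connection to planted hypergraphs

Conjecture 6 provides only one hidden cluster, containing a tiny fraction of the edges. We add many clusters of our own with the same distribution. A small cover must contain a large piece of a typical cluster in one of its subspaces. By symmetry, the same is true of the hidden cluster.

*Proof of Theorem 7.* Suppose that such an algorithm exists. A cover can be checked, so by repetition we may assume that the algorithm succeeds with probability $1-o(1)$.

**Parameters.** Set
$$\gamma=1/\sqrt h,\qquad a=h-3\sqrt h,\qquad b=a-1,$$
and fix an integer $\ell$ with $\gamma\ell\ge a+\gamma b+3$. These values satisfy the conditions of Conjecture 6. Put
$$k=\lceil d^\gamma\rceil,\qquad L=\lceil d^a\rceil,\qquad m=2L,\qquad K=\lfloor k^2m^{1/h}\rfloor,\qquad s=\ell K.$$
Since $a/h=1-3\gamma$, we have $s=O(d^{1-\gamma})$. All asymptotics are for $d\to\infty$ with $h$ and $\ell$ fixed.

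**The test.** We are given $G$, which is either $G_0$ or $G_0\cup H_1$, where $H_1$ is distributed as $H$. Draw independent copies $H_2,\dots,H_L$ of $H$. Give the algorithm the indicator vectors of the edges of $G\cup H_2\cup\dots\cup H_L$, in lexicographic order and without repetitions.

With probability $1-o(1)$, the hypergraph $G_0$ has at most $L$ edges. In that case the input lies on at most $L$ lines and $L$ coordinate subspaces of dimension $k$, so it is a valid instance. Answer "planted" if some output subspace of dimension at most $K$ contains at least $s$ edges of $G$.

We use two facts. First, the edges in a subspace of dimension at most $K$ all lie inside one set of $s$ vertices. Indeed, at most $K$ of them span the rest, and these have at most $\ell K$ vertices in total. Second, a sum of independent indicators with mean $\lambda$ is at least $s$ with probability at most $\lambda^s$.

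**The null case.** The expected number of edges of $G_0$ inside a fixed $s$-set is at most
$$d^a(s/d)^\ell=O(d^{-3}).$$
For large $d$, a union bound over the at most $d^s$ sets shows that some $s$-set contains $s$ edges with probability at most $d^sd^{-2s}=o(1)$. Thus the test errs with probability $o(1)$.

**The planted case.** A given $H_j$ has an edge inside a fixed $s$-set with probability at most
$$s^\ell(k/d)^\ell k^{b-\ell}=k^b(s/d)^\ell.$$
The sum of these bounds over $j\in[L]$ is $O(d^{a+\gamma b-\gamma\ell})=O(d^{-3})$. By the same union bound, with probability $1-o(1)$, every $s$-set contains edges from fewer than $s$ of the $H_j$.

Let $\mathcal E$ be the event that this holds and that the algorithm returns a cover by at most $M=mk^{h-6\sqrt h}$ subspaces of dimension at most $K$. Then $\Pr[\mathcal E]=1-o(1)$.

Let $T_j$ be the number of output subspaces that contain an edge of $H_j$. On $\mathcal E$ we have $\sum_jT_j\le Ms$. The algorithm's input and the event $\mathcal E$ are both invariant under permutations of the independent, identically distributed $H_1,\dots,H_L$. Hence
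$$\mathbb E[T_1\mathbf 1_{\mathcal E}]\le Ms/L=2sk^{h-6\sqrt h}.$$
By Markov's inequality, $T_1\le2sd^\gamma k^{h-6\sqrt h}$ with probability $1-o(1)$. Also, $H_1$ has at least $k^b/(2\,\ell!)$ edges with probability $1-o(1)$.

All of these edges are covered, so one output subspace contains at least
$$\frac{k^{3\sqrt h-1}}{4\,\ell!\,s\,d^\gamma}\ge\frac{d^2}{4\,\ell!\,s\,d^\gamma}=\Omega(d)$$
of them. For large $d$ this exceeds $s$, and the test answers "planted".

Both error probabilities are $o(1)$ and the test runs in polynomial time, contradicting Conjecture 6. ∎

## 6 Projective clustering with outliers

No change to the algorithm is needed for outliers, and it need not know their number.

*Proof of Corollary 4.* Write $(y)_+=\max(y,0)$. For finite $q$,
$$\operatorname{cost}_q(\mathcal U,z)^q=\int_0^\infty qt^{q-1}\big(N_{\mathcal U}(t)-z\big)_+\,dt.$$
Put $z'=\lceil(1+\varepsilon)z\rceil$. Theorem 3(c) gives
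$$\big(N_{\mathcal W}((1+\varepsilon)t)-z'\big)_+\le(1+\varepsilon)\big(N_{\mathcal U}(t)-z\big)_+.$$
Integrating and changing variables,
$$\operatorname{cost}_q(\mathcal W,z')^q\le(1+\varepsilon)^{q+1}\operatorname{cost}_q(\mathcal U,z)^q.$$
Taking $q$-th roots proves the cost bound. The case $q=\infty$ follows by taking a limit.

For item 1, take $h=\lceil1/\delta\rceil$. For item 2, split that output into $m$ groups of nearly equal size and replace each group by its span. This increases no distance.

For item 3, take
$$h=\left\lceil\frac{\delta\ln(m/\varepsilon)}{\ln(64k/\varepsilon^2)}\right\rceil.$$
Then $(64k/\varepsilon^2)^{h-1}\le(m/\varepsilon)^\delta$ and $(m/\varepsilon)^{1/h}\le(64k/\varepsilon^2)^{1/\delta}$, which give the stated number and dimension. Finally, $h=O(1+\log m/\log(2k/\varepsilon))$, which gives the running time. ∎
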